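# Inexact ALM under a Constant Fraction of Outliers: Guarantees for Exact and Noisy Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the inexact augmented Lagrange multiplier method (IALM), a standard solver for robust PCA, when a constant fraction of the entries is grossly corrupted. The method is commonly run with a geometrically growing penalty, a schedule that its classical convergence theory excludes. For an incoherent, well-conditioned $n\times n$ matrix of rank $r=O(\sqrt n)$ and i.i.d. symmetric unimodal errors, we prove that IALM with its default parameters recovers both components at a linear rate independent of $n$ and $r$. Every low rank iterate has rank at most $r$, and every sparse iterate is supported on true outliers. The range of $r$ is optimal up to a constant under standard incoherence. Outliers of arbitrary magnitudes are tolerated up to a fraction of order $1/\sqrt r$, and the condition number enters only through its logarithm. With additional dense noise of scale $\sigma$, early stopping gives the oracle error $O(\sigma\sqrt{nr})$ without moment assumptions. The proof is a leave-one-out analysis of the dual variable that holds uniformly over all iterations.

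## 1 Introduction

Robust PCA asks for a low rank matrix $L^*$ when the observed matrix $D$ contains gross errors at unknown positions. The usual convex formulation is principal component pursuit (PCP),

$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad L+S=D. \tag{1}$$

Candès et al. (2011) showed that with $\lambda=1/\sqrt n$ this program is exact even when a constant fraction of randomly chosen entries is corrupted.

A standard way to solve (1) is the IALM of Lin et al. (2010). This is the alternating direction method of multipliers (ADMM) with a penalty $\mu_k$ that is multiplied by a factor such as $\rho=1.6$ at each step. Lin et al. prove convergence, without a rate, for nondecreasing penalties with $\sum_k1/\mu_k=\infty$. They also prove that the method can miss the optimum when this sum is finite, as it is for geometric penalties. Yet they report that slowing the growth is often unnecessary, that the rank of the iterates rises to the true rank and stays there, and that the number of detected outliers is often exact. Candès et al. (2011, Section 5) likewise note, as an empirical property of their ALM solver, that the rank often remains bounded by that of $L^*$.

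We prove exact recovery, the rank bound and support containment for the geometric schedule with $\lambda=1/\sqrt n$ and a constant fraction of random outliers.

**Theoretical implications:** Suppose that the incoherence and the condition number are bounded. Then $\|L_{k+1}-L^*\|\le 3.2\,\|D\|\,\rho^{-k}$ from the first iteration on, for ranks up to order $\sqrt n$ and with order $n$ outliers in each row. With dense noise, the same bound holds until the error reaches order $\sigma\sqrt n$. Table 1 compares this with earlier guarantees.

**Practical implications:** The guarantee applies to the data-dependent initialization recommended by Lin et al., and the algorithm is given neither the rank nor the outlier fraction. At most $r$ singular values survive each thresholding step, which justifies the use of partial SVDs.

**Related Work: ADMM:** With a fixed penalty, ADMM has an ergodic $O(1/k)$ rate (He and Yuan, 2012). Local linear convergence is known under strict complementarity and further regularity; see Ding et al. (2026) and the references there. Aybat and Iyengar (2015) prove convergence of a variant with increasing penalties for noisy PCP. These results give neither a global dimension-free linear rate nor a bound on the rank of all iterates.

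**Related Work: Exact Decomposition:** Chandrasekaran et al. (2011) and Hsu et al. (2011) study (1) for deterministic supports. The nonconvex methods of Netrapalli et al. (2014) and Yi et al. (2016) converge linearly. They allow adversarial outliers, but at most a fraction of order $1/r$ in each row and column.

**Related Work: Noisy Decomposition:** The closest statistical result is that of Chen et al. (2021), who also assume random positions and signs. For bounded rank, incoherence and condition number, they show that a convex program attains the oracle error when the outlier fraction is $O(1/\log n)$. They also allow missing data, which we do not. The bounds of Agarwal et al. (2012a) and d'Orsi et al. (2021) need weaker assumptions on $L^*$, but do not vanish with the noise level.

**Overview of Proof Techniques:** We show by induction that the two errors stay in a spectral ball and an entrywise ball, whose radii shrink geometrically. Inductions of this kind appear in Agarwal et al. (2012b) and, for ADMM with two norms, in Sedghi et al. (2014). There the radii are enforced by projections. Here they must follow from the dynamics of the dual variable.

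The outliers contribute entries of size about $\lambda$ to that variable. If they occupy a fraction $\alpha$ of each row, the worst-case spectral norm of this contribution is of order $\alpha\sqrt n$. Going beyond $\alpha\approx n^{-1/2}$ therefore requires cancellation, although the contribution depends on all previous iterates. We obtain it from a uniform random matrix bound and from leave-one-out sequences, a device used for other low rank problems by Abbe et al. (2020), Ma et al. (2020) and Ding and Chen (2020).

| Method | Outliers | Fraction | Guarantee |
|---|---|---|---|
| PCP (Candès et al., 2011) | random support | constant | exact optimum; $r\lesssim n/\log^2n$ with joint incoherence |
| IALM with $\sum 1/\mu_k=\infty$ (Lin et al., 2010) | as for PCP | as for PCP | converges to an optimum, no rate |
| AltProj (Netrapalli et al., 2014) | adversarial | $O(1/r)$ | linear rate |
| Noisy PCP (Chen et al., 2021, Theorem 1) | random, symmetric | $O(1/\log n)$ | oracle error for $r=O(1)$ |
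| Geometric IALM (this paper) | i.i.d. symmetric unimodal | constant | linear rate, oracle error, $r\lesssim\sqrt n$ |
| Geometric IALM (this paper) | random, symmetric | $O(1/\sqrt r)$ | same |

*Table 1: Guarantees for bounded incoherence and condition number.*

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The factorization norm $\|Z\|_{\max}$ is the minimum, over $Z=AB^\top$, of the largest row norm of $A$ times the largest row norm of $B$. It is a norm and dominates $\|Z\|_\infty$.

The entrywise truncation of $x$ to $[-\lambda,\lambda]$ is $[x]_\lambda$, and $\circ$ is the entrywise product. The map $\mathcal P_\Omega$ zeroes the entries outside $\Omega$. For an orthogonal projection $P$, let $P^\perp=I-P$.

## 2 Problem Formulation

We observe
$$D=L^*+W\in\mathbb R^{n\times n}.$$
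The matrix $L^*=U\Sigma V^\top$ is fixed and has rank $r\ge1$, with singular values $s_1\ge\dots\ge s_r>0$. Put $\kappa=s_1/s_r$ and $J=1+\log\kappa$.

The random matrix $W$ contains both outliers and noise. Given a noise scale $\sigma\ge0$, the outliers are the entries in
$$\Omega=\{(i,j):|W_{ij}|>\sigma\}.$$
The case $\sigma=0$ is exact decomposition, with sparse component $W$.

## 3 Matrix Decomposition with Geometric Penalties

### 3.1 The Inexact ALM Algorithm

Let $\mathrm{Shrink}_a(x)=x-[x]_a$, and let $\mathrm{SVT}_a$ apply $\mathrm{Shrink}_a$ to the singular values.

> **Algorithm 1 (IALM).** Input $D$, $\rho>1$, $\mu_0>0$ and $\tau\ge0$. Set $\lambda=1/\sqrt n$, $L_0=0$ and $Y_0=\tau D$. For $k=0,1,\dots$:
> $$\begin{aligned}S_{k+1}&=\mathrm{Shrink}_{\lambda/\mu_k}(D-L_k+Y_k/\mu_k),\\ L_{k+1}&=\mathrm{SVT}_{1/\mu_k}(D-S_{k+1}+Y_k/\mu_k),\\ Y_{k+1}&=Y_k+\mu_k(D-L_{k+1}-S_{k+1}),\qquad \mu_{k+1}=\rho\mu_k.\end{aligned}$$

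Lin et al. (2010) recommend this order of updates, with $\rho=1.6$, $\mu_0=1.25/\|D\|$ and $\tau=1/\max\{\|D\|,\|D\|_\infty/\lambda\}$. They also describe a safeguard that suspends the growth of $\mu_k$. We analyze the method without it.

### 3.2 High-dimensional Guarantees

**Assumption A1: Incoherence.** Every row of $U$ and of $V$ has squared norm at most $\nu r/n$.

**Assumption A2: Symmetric errors.** The entries of $W$ are independent and symmetrically distributed, and $\mathbb P(|W_{ij}|>\sigma)\le\alpha$.

**Assumption A3: Outlier magnitudes.** At least one of the following holds.

- (a) The entries are identically distributed, and on $(\sigma,\infty)$ the law of $|W_{11}|$ has a density bounded by $1/x$.
- (b) $\alpha\sqrt r\le c/J^2$, with $c$ as in Theorem 1.

**Theorem 1.** *For every $\rho>1$ there are $c,C>0$, depending only on $\rho$, with the following property. Assume A1–A3 and*
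$$\alpha\le \frac{c}{J^4},\qquad \nu r+\log(n\kappa)\le \frac{c\sqrt n}{J^4}. \tag{2}$$
*With probability at least $1-n^{-10}$, simultaneously for all initializations $0\le\tau\le\mu_0\le1.25/\|D\|$ and all $k\ge0$ with*
$$\mu_k\,\sigma\sqrt n\le c/J^2, \tag{3}$$
*we have $\operatorname{rank}(L_{k+1})\le r$, $\operatorname{supp}(S_{k+1})\subseteq\Omega$, and*
$$\|L_{k+1}-L^*\|\le\frac4{\mu_k},\qquad \|L_{k+1}-L^*\|_\infty\le\frac{CJ^2(\nu r+\log(n\kappa))}{n\,\mu_k}. \tag{4}$$
*The rank equals $r$ once $\mu_ks_r>8$, and $\|S_{k+1}-W\|_\infty\le3\lambda/\mu_k$ for $k\ge1$.*

*If $\sigma=0$, then (3) holds for every $k$. On the same event, the iterates converge to $(L^*,W)$, and this pair solves (1).*

The proof is in Appendices A–C.

**Corollary 1.** *Under the same assumptions, let $\sigma>0$ and $\bar\mu=c/(J^2\sigma\sqrt n)$. Take $\mu_0=\min\{1.25/\|D\|,\bar\mu\}$ and $\tau\in[0,\mu_0]$. Return $\hat L=L_{k+1}$ for the last $k$ with $\mu_k\le\bar\mu$. With probability at least $1-n^{-10}$,*
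$$\|\hat L-L^*\|\le CJ^2\sigma\sqrt n,\qquad\|\hat L-L^*\|_F\le CJ^2\sigma\sqrt{nr}.$$

This follows from (4), since $\mu_k>\bar\mu/\rho$ and $\hat L-L^*$ has rank at most $2r$.

**Optimality of the rank condition:** Let $W=0$, and let $L^*$ be block diagonal with $r$ all-ones blocks of size $n/r$. Then $\nu=\kappa=1$, $\|L^*\|_*=n$ and $\lambda\|L^*\|_1=n^{3/2}/r$. For $r>\sqrt n$, the pair $(L^*,0)$ does not solve (1). Chen (2015) gives evidence from planted clique that this barrier applies to all efficient methods under standard incoherence alone.

**Comparison with Candès et al. (2011):** Their result on the optimum allows arbitrary signs and any $\kappa$. It also reaches larger ranks, through an additional joint incoherence bound on $\|UV^\top\|_\infty$. For positive semidefinite $L^*$, their conditions amount to $\nu r\lesssim\sqrt n/\log n$. Condition (2) contains this range when $\kappa$ is bounded.

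**Comparison with Chen et al. (2021):** For bounded $\kappa$, Corollary 1 matches the order $\sigma\sqrt{nr}$ of an oracle that knows the outliers. Under A3(a), it does so with a constant outlier fraction and growing rank. For bounded rank, A3(b) removes the $1/\log n$ restriction for arbitrary magnitudes. In that case our entrywise bound is weaker than theirs by a factor $\sqrt{\log n}$.

#### 3.2.1 Guarantees for Specific Error Models

**1) Unimodal outliers:** If $|W_{11}|$ has a nonincreasing density $p$ on $(0,\infty)$, with any atom at zero, then $xp(x)\le1$. Thus A3(a) covers uniform, Gaussian, Laplace and Cauchy outliers of any scale.

**2) Outliers with Gaussian noise:** Place symmetric unimodal outliers with probability $\alpha/2$ and add independent $\mathcal N(0,\sigma_0^2)$ noise. The sum is symmetric and unimodal, and A2 holds with $\sigma=\sigma_0\sqrt{2\log(4/\alpha)}$.

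**3) Arbitrary magnitudes:** Fix any magnitudes, possibly depending on $L^*$, and draw positions and signs independently. This is covered under A3(b).

## 4 Proof Ideas and Discussion

1. We split the dual variable into a part $X$ that accumulates the low rank errors and a part $E$ that accumulates the sparse errors. The primal errors are the increments of these parts divided by $\mu_k$. It therefore suffices to keep both parts bounded.

2. As long as $X$ is entrywise small compared with $\lambda$, geometric growth makes the sparse step forget its past. Then $E$ is an entrywise function of $W$ and of an extrapolation $Z$ of $X$. We bound $\|E\|$ uniformly over all $Z$ of small factorization norm.

3. The low rank step does not forget its past, and each iteration adds a perturbation that does not decay. These perturbations pass through a product of contractions, and we show that their total effect is only $O(\sqrt J)$ times that of one.

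4. To bound $\|X\|_{\max}$, we need each column of $E$ to be nearly orthogonal to the current singular space. We compare with a run in which that column is deleted. The product bound, now applied to operators on matrices, keeps the two runs close for all time.

## 5 Conclusion

IALM with geometric penalties corrects a constant fraction of random outliers at a dimension-free linear rate, keeps its iterates low rank, and attains the oracle error under noise. We have not optimized the constants. Asymmetric errors, and ranks above $\sqrt n$ under joint incoherence, are not covered by our analysis.

## Appendix A: Guarantees for the Dual Iteration

### A.1 Rescaled iteration

Replace each $n\times n$ matrix $A$ by its dilation $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, and symmetrize $\Omega$ accordingly. This preserves $\|\cdot\|$ and $\|\cdot\|_\infty$, and doubles ranks.

Let $\chi(x)=[x]_1$, $g(x)=x-\chi(x)$ and $h(x)=1/\max\{1,|x|\}$. These three functions act on symmetric matrices through the eigenvalues, so that $g$ represents $\mathrm{SVT}_1$.

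Let $\Pi$ be the projection onto the range of $L^*$, which has rank $2r$. Put
$$\gamma^2=\frac{\nu r+\log(n\kappa)}n,\qquad\text{so that }\|\Pi e_i\|\le\gamma.$$

Define $t_k=\tau+\sum_{j=0}^k\mu_j$, with $t_{-1}=\tau$, and
$$X_k=\tau L^*+\sum_{j<k}\mu_j(L^*-L_{j+1}),\qquad E_k=\tau W+\sum_{j\le k}\mu_j(W-S_{j+1}),$$
$$Z_k=X_k+\mu_k(L^*-L_k).$$
Then $Y_k=X_k+E_{k-1}$, and Algorithm 1 becomes
$$E_k=[\mu_kW+E_{k-1}+Z_k]_\lambda-Z_k, \tag{5}$$
$$M_k=\mu_kL^*+X_k+E_k,\qquad X_{k+1}=\chi(M_k)-E_k=X_k+\mu_kL^*-g(M_k), \tag{6}$$
$$Z_0=t_0L^*,\qquad Z_{k+1}=(1+\rho)X_{k+1}-\rho X_k. \tag{7}$$
Here $\mu_kL_{k+1}=g(M_k)$. Let $P_k$ be the spectral projection of $M_k$ for the eigenvalues of modulus greater than 1.

We assume throughout that $0\le\tau\le\mu_0\le2.5/s_1$, which Lemma 5 will justify. It follows that $t_{k-1}\le\rho\mu_k/(\rho-1)$ and $t_k\le C_0\mu_k$, where $C_0=1+\rho/(\rho-1)$.

Let $k_0$ be the first $k\ge0$ with $t_ks_1>1/2$. Call $k$ *early* if $k<k_0$, *late* if $\mu_ks_r>8$, and *intermediate* otherwise. Set $\epsilon_k=0$ for early $k$, and $\epsilon_k=\min\{1,1/(\mu_ks_r)\}$ otherwise. An intermediate index satisfies $1/(2C_0s_1)<\mu_k\le8/s_r$. Hence
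$$\#\{\text{intermediate }k\}\le CJ,\qquad\sum_{k\text{ late}}\epsilon_k\le C,\qquad\sum_k\epsilon_k\le CJ. \tag{8}$$

### A.2 Proof outline for Theorem 1

All constants depend only on $\rho$. We first fix large constants $K\ge1$ (in Appendix C) and $C_1\ge1$ (in Appendix B.5). We then fix a small $\eta$, and finally a small $c$. A generic $C$ never depends on $\eta$ or $c$. Put
$$b=K\gamma,\qquad \zeta=C_1J^2b^2,\qquad\delta=\eta/J^2.$$
By (2), $b\le\delta$ and $\zeta/\lambda\le Cc/J^2\le(\rho-1)/(4\rho)$.

Let $\mathcal Z$ be the set of dilations $Z$ with
$$\|Z\|\le C_1,\qquad\|Z\|_F\le C_1\sqrt r,\qquad\|Z\|_{\max}\le\zeta,\qquad\max_i\|Ze_i\|^2\le\zeta.$$
For $t>0$ define
$$\Psi_t(Z)_{ij}=\begin{cases}[tW_{ij}+Z_{ij}]_\lambda-Z_{ij},&(i,j)\in\Omega,\\ [tW_{ij}]_\lambda,&(i,j)\notin\Omega.\end{cases}$$
Then $\Psi_t(0)=[tW]_\lambda$ and, entrywise,
$$|\Psi_t(Z)-\Psi_t(Z')|\le|\mathcal P_\Omega(Z-Z')|. \tag{9}$$

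For each $l\in\{1,\dots,2n\}$ we define a *leave-one-out sequence*, marked by primes. Let $\Lambda=I-e_le_l^\top$ and
$$E_k'=\Lambda\Psi_{t_k}(Z_k')\Lambda.$$
Set $X_k'=t_{k-1}L^*$ for $k\le k_0$. Define the later $X'_k$, and all $M_k',Z_k',P_k'$, as in (6) and (7). For fixed $\tau$ and $\mu_0$, this sequence does not depend on row or column $l$ of $W$. Put
$$\xi_k=\|P_k(E_k-E_k')\|_F+\|(E_k-E_k')P_k'\|_F.$$

The theorem rests on the following invariants.

**Proposition 1.** *On the event of Lemma 5, for every $k$ satisfying (3) and every $l$:*

- *(a) $Z_k\in\mathcal Z$, $E_k=\Psi_{t_k}(Z_k)$, $\|E_k\|\le\delta$ and $\|E_k'\|\le2\delta$;*
- *(b) $\|P_kE_ke_l\|\le b$;*
- *(c) $\xi_k\le3b$.*

Its proof uses five lemmas. The first four are deterministic.

**Lemma 1.** *If $\|Z_j\|_\infty\le(\rho-1)\lambda/(4\rho)$ for $j\le k$ and $t_k\sigma\le\lambda/2$, then $E_k=\Psi_{t_k}(Z_k)$ and $\operatorname{supp}(S_{k+1})\subseteq\Omega$.*

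**Lemma 2.** *Let $H_0,\dots,H_k$ be self-adjoint operators on a Euclidean space with $0\preceq H_j\preceq I$, and let $H_\infty$ be an orthogonal projection. Suppose that $H_j=I$ for early $j$ and $\|H_j-H_\infty\|\le5\epsilon_j$ for late $j$. Then, for every $y$,*
$$\sum_{j\le k}\|(I-H_j)H_{j+1}\cdots H_k\,y\|\le C\sqrt J\,\|y\|.$$

**Lemma 3.** *Run (6) from $X_0=\tau L^*$ with any symmetric $E_0,\dots,E_k$ of spectral norm at most $2\delta$. The following hold for all $j\le k$ and all $i$.*

- *(a) $\|X_{j+1}\|\le3/2$ and $\|X_{j+1}\|_F\le C\sqrt r$. If $j$ is early, then $P_j=0$ and $X_{j+1}=t_jL^*$.*
- *(b) At most $2r$ eigenvalues of $M_j$ have modulus above $1/4$, and $\|\Pi^\perp P_j\|\le C\sqrt J\delta\epsilon_j$. If $j$ is late, then $2r$ eigenvalues have modulus at least $1/(2\epsilon_j)$, and $\|P_j-\Pi\|\le\epsilon_j$.*
- *(c) $\|P_je_i\|\le5\gamma+\|X_je_i\|+\|P_jE_je_i\|$.*
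- *(d) If $\|P_mE_me_l\|\le b$ for all $m\le j$ and all $l$, then*
$$\|X_{j+1}e_i\|\le C\sqrt Jb,\qquad\|\Pi^\perp X_{j+1}e_i\|\le C\eta b,\qquad\|X_{j+1}\|_{\max}\le CJ^2b^2.$$

**Lemma 4.** *Take two runs as in Lemma 3, with inputs $E_j$ and $E_j'$. Put $\Delta_j=X_j-X_j'$ and $\xi=\max_{j\le k}\xi_j$. Then for $j\le k+1$,*
$$\|\Delta_j\|_F\le C\sqrt J\,\xi,\qquad\|\Pi^\perp\Delta_j\Pi^\perp\|_F\le C\eta\,\xi.$$

Let $I_l$ be the coordinate projection onto $\{i:(i,l)\in\Omega\}$. Call a projection $Q$ *good for $l$* if $\sup_{t>0}\|Q[tW]_\lambda e_l\|\le b/2$.

**Lemma 5.** *With probability at least $1-n^{-10}$, all of the following hold.*

- *(a) $\|D\|\ge s_1/2$.*
- *(b) $\|I_l\Pi\|\le\delta$ for every $l$.*
- *(c) $\|\Psi_t(Z)\|\le\delta$ for every $Z\in\mathcal Z$ and every $t>0$ with $t\sigma\le C_0c\lambda/J^2$.*
- *(d) $\Pi$ is good for every $l$. Moreover, take any $l$, any $0\le\tau\le\mu_0\le2.5/s_1$, and any $k\ge k_0$ with $\mu_ks_r\le n$. There is a symmetric $\tilde M$ with $\|\tilde M-M_k'\|_F\le\gamma$ such that the projection onto $2r$ eigenvectors of $\tilde M$ with eigenvalues of largest modulus is good for $l$.*

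## Appendix B: Proof of Theorem 1

Work on the event of Lemma 5. Part (a) gives $\mu_0\le2.5/s_1$, and (3) gives $t_k\sigma\le C_0c\lambda/J^2\le\lambda/2$.

Proposition 1 and Lemma 1 give the support claim, and Lemma 3(b) gives the rank claims. We have
$$\mu_k(L^*-L_{k+1})=X_{k+1}-X_k,\qquad\|X_0\|\le5/2,\qquad\|X_0\|_\infty\le5\gamma^2/2.$$
So Lemma 3(a,d) gives (4). Also $\mu_k(W-S_{k+1})=E_k-E_{k-1}$, whose entries are at most $2(\lambda+\zeta)\le3\lambda$ in modulus for $k\ge1$.

Now let $\sigma=0$ and return to $n\times n$ matrices. The bounds just proved give $(L_k,S_k)\to(L^*,W)$. By (5) and (6), $X_{k+1}+E_k$ is a subgradient of $\|\cdot\|_*$ at $L_{k+1}$, and $Z_k+E_k$ is a subgradient of $\lambda\|\cdot\|_1$ at $S_{k+1}$.

By (7), the differences $Z_k-X_{k+1}$ telescope, so their partial sums are bounded. The Cesàro means of the two subgradient sequences therefore have a common limit point $Y$. It satisfies
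$$\|Y\|\le1,\quad\|Y\|_\infty\le\lambda,\quad\langle Y,L^*\rangle=\|L^*\|_*,\quad\langle Y,W\rangle=\lambda\|W\|_1.$$
Every feasible pair in (1) thus has objective at least $\langle Y,D\rangle=\|L^*\|_*+\lambda\|W\|_1$. ∎

### B.1 Proof of Lemma 1

Fix an entry, and write $w,z_j,x_j$ for its values in $W,Z_j,E_j$. By symmetry, assume $w\ge0$. We claim that
$$x_j=[t_jw+z_j]_\lambda-z_j=\min\{t_jw,\lambda-z_j\}.$$
This follows directly from (5) if $x_{j-1}=t_{j-1}w$, which includes $j=0$.

Otherwise, by induction, $t_{j-1}w>x_{j-1}=\lambda-z_{j-1}\ge\lambda/2$. Hence
$$\mu_jw\ge\frac{\rho-1}{2\rho}\lambda\ge|z_j|+|z_{j-1}|.$$
It follows that $t_jw+z_j\ge\mu_jw+x_{j-1}+z_j\ge\lambda$. Both expressions truncate to $\lambda$, which proves the claim.

Outside $\Omega$ we have $|t_jw|+|z_j|\le\lambda$, so $x_j=t_jw=[t_jw]_\lambda$. The corresponding entry of $\mu_kS_{k+1}$ is $x_{k-1}+\mu_kw-x_k=0$. ∎

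### B.2 Proof of Lemma 2

Put $y_j=H_{j+1}\cdots H_ky$. Since $(I-H_j)^2\preceq I-H_j^2$,
$$\sum_j\|(I-H_j)y_j\|^2\le\sum_j\big(\|y_j\|^2-\|y_{j-1}\|^2\big)\le\|y\|^2.$$
By Cauchy–Schwarz and (8), the intermediate indices contribute at most $C\sqrt J\|y\|$. Early indices contribute zero.

For late $j<k$, the identity $(I-H_\infty)H_\infty=0$ gives $\|(I-H_j)H_{j+1}\|\le10\epsilon_j$. These indices contribute at most $C\|y\|$ by (8). The index $k$ contributes at most $\|y\|$. ∎

### B.3 Proof of Lemma 3

By (6), $\|X_{j+1}\|\le1+2\delta\le3/2$. Thus $\|X_j+E_j\|\le4$ for all $j$. For early $j$, induction gives $M_j=t_jL^*+E_j$. This matrix has norm below 1, so $P_j=0$ and $X_{j+1}=t_jL^*$.

*Part (b).* Write $h_j=h(M_j)$. Since $\chi(M_j)=M_jh_j$ and $\Pi^\perp L^*=0$,
$$\Pi^\perp X_{j+1}=\Pi^\perp X_jh_j-\Pi^\perp E_j(I-h_j).$$
Using $I-h_m=P_m(I-h_m)$, we obtain
$$\Pi^\perp X_j=-\sum_{m<j}\Pi^\perp E_mP_m\,(I-h_m)h_{m+1}\cdots h_{j-1}.$$

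Suppose that (b) holds for all $m<j$. Then $\|h_m-\Pi^\perp\|\le3\epsilon_m$ for late $m<j$. Lemma 2 gives, for every vector $x$,
$$\|X_j\Pi^\perp x\|\le C\sqrt J\max_{m<j}\|P_mE_m\Pi^\perp x\|. \tag{10}$$
The constant is that of Lemma 2, so it does not grow along the induction. For $j=0$ the left side is zero. Consequently,
$$\|\Pi^\perp X_j\|,\ \|\Pi^\perp M_j\|\le C\sqrt J\delta\le1/4. \tag{11}$$

Since $\Pi M_j$ has rank at most $2r$, at most $2r$ eigenvalues of $M_j$ have modulus above $1/4$. If $j$ is late, Weyl's inequality shows that $2r$ of them have modulus at least $\mu_js_r-4\ge1/(2\epsilon_j)$.

Let $M_j^+$ be the inverse of $M_j$ on the range of $P_j$, extended by zero. In each of the three phases, $\|M_j^+\|\le\min\{1,8\epsilon_j\}$. Therefore
$$\|\Pi^\perp P_j\|=\|\Pi^\perp M_jM_j^+\|\le C\sqrt J\delta\epsilon_j.$$
For late $j$, the projections $P_j$ and $\Pi$ have equal rank. Hence $\|P_j-\Pi\|=\|\Pi^\perp P_j\|\le\epsilon_j$. This completes the induction.

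*Part (c).* This follows from
$$P_je_i=P_j\Pi e_i+M_j^+P_j(X_j+E_j)(e_i-\Pi e_i).$$

*The Frobenius bound in (a).* Put $N_m=\Pi^\perp M_mP_m=\Pi^\perp(X_m+E_m)P_m$ and $q_m=g(M_m)(M_m^+)^2$. Then $\|q_m\|\le8\epsilon_m$, $\|N_m\|\le C\sqrt J\delta$, and $N_m$ has rank at most $2r$. For $X=X_{j+1}$, the last expression in (6) gives
$$X=\Pi X+\Pi^\perp X\Pi-\sum_{m\le j}N_mq_mN_m^\top. \tag{12}$$
The first two terms have rank at most $2r$ and bounded spectral norm. By (8), the sum has Frobenius norm at most $CJ^2\delta^2\sqrt r\le C\sqrt r$.

*Part (d).* We have $\|P_mE_m\Pi^\perp e_i\|\le b+2\delta\gamma\le2b$. By (10), the rows of $\Pi^\perp X_m$ have norm at most $C\sqrt Jb$ for $m\le j+1$. The same bound follows for the rows of $X$ and of each $N_m$ with $m\le j$.

By (11) and (12),
$$\|\Pi^\perp Xe_i\|\le C\sqrt J\delta\gamma+C\sum_m(\sqrt J\delta)\,\epsilon_m\,(\sqrt Jb)\le CJ^2\delta b=C\eta b.$$
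Finally, the first two terms of (12) have factorization norm at most $C\gamma\sqrt Jb$. The $m$th summand has factorization norm at most $C\epsilon_mJb^2$. Summing with (8) finishes the proof. ∎

### B.4 Proof of Lemma 4

Let $M,M'$ be symmetric, with orthonormal eigenbases $(u_p),(u_q')$ and eigenvalues $(x_p),(x_q')$. For any function $f$,
$$u_p^\top\big(f(M)-f(M')\big)u_q'=\big(f(x_p)-f(x_q')\big)\langle u_p,u_q'\rangle. \tag{13}$$
Hence $\chi(M_j)-\chi(M_j')=\mathcal H_j(M_j-M_j')$, where $\mathcal H_j$ is diagonal in the orthonormal basis $(u_pu_q'^\top)$ of all matrices. Its eigenvalues are the divided differences of $\chi$, which lie in $[0,1]$. When $x_p=x_q'$, we take the eigenvalue to be 1 if $|x_p|\le1$ and 0 otherwise.

The operator $\mathcal H_j$ fixes every matrix of the form $P_j^\perp AP_j'^\perp$. In particular, it is the identity for early $j$.

For late $j$, Lemma 3(b) shows that each eigenvalue of $M_j$ or $M_j'$ has modulus at most $1/4$ or at least $1/(2\epsilon_j)>4$. Every divided difference involving a large eigenvalue is therefore at most $3\epsilon_j$. Both $P_j$ and $P_j'$ are within $\epsilon_j$ of $\Pi$. Thus $\mathcal H_j$ is within $5\epsilon_j$ of the projection $A\mapsto\Pi^\perp A\Pi^\perp$.

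Subtracting the two copies of (6) gives
$$\Delta_{j+1}=\mathcal H_j\Delta_j-(I-\mathcal H_j)A_j,\qquad A_j=P_j(E_j-E_j')+P_j^\perp(E_j-E_j')P_j'.$$
Here $\Delta_0=0$ and $\|A_j\|_F\le\xi$. Unroll this recursion, pair it with a matrix of unit Frobenius norm, and apply Lemma 2. This proves the first bound.

For the second, let $B_j=\Delta_{j+1}-\Delta_j=g(M_j')-g(M_j)$. Since $P_j^\perp B_jP_j'^\perp=0$, we have $B_j=P_jB_j+P_j^\perp B_jP_j'$. By Lemma 3(b) and the first bound,
$$\|\Pi^\perp B_j\Pi^\perp\|_F\le\big(\|\Pi^\perp P_j\|+\|P_j'\Pi^\perp\|\big)\|B_j\|_F\le CJ\delta\epsilon_j\xi.$$
By (8), the sum over $j$ is at most $CJ^2\delta\xi=C\eta\xi$. ∎

### B.5 Proof of Proposition 1

Assume the claims for all earlier indices and all $l$. By Lemma 3(a), the early values $X_{j+1}'=t_jL^*$ agree with (6) whenever $\|E_j'\|\le2\delta$. So Lemmas 3 and 4 apply to the leave-one-out sequences.

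*Step 1: the true sequence.* Lemma 3(a,d) and (7) give
$$\|Z_k\|\le C,\qquad\|Z_k\|_F\le C\sqrt r,\qquad\|Z_k\|_{\max}\le CJ^2b^2,$$
$$\|X_ke_i\|,\ \|Z_ke_i\|\le C\sqrt Jb,\qquad\|\Pi^\perp Z_ke_i\|\le C\eta b. \tag{14}$$
For $X_0$ and $Z_0$ these bounds hold directly, because both are multiples of $L^*$ with norm at most 5.

We choose $C_1$ so that these bounds imply $Z_k\in\mathcal Z$. Lemma 1 then gives $E_k=\Psi_{t_k}(Z_k)$, and Lemma 5(c) gives $\|E_k\|\le\delta$.

*Step 2: the leave-one-out sequence.* Fix $l$ and let $j\le k$. Lemma 4 gives $\|\Delta_j\|_F\le C\sqrt Jb$. Apply Lemma 5(b) to the columns of $\Pi\Delta_j$ and to the rows of $\Pi^\perp\Delta_j\Pi$. Together with Lemma 4, this gives
$$\|\mathcal P_\Omega\Delta_j\|_F\le2\delta\|\Delta_j\|_F+\|\Pi^\perp\Delta_j\Pi^\perp\|_F\le C\eta b.$$

Put $a=E_ke_l$, so that $\|a\|\le\delta$. Dilations have zero diagonal. By (7) and (9),
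$$E_k-E_k'=e_la^\top+ae_l^\top+R,\qquad\|R\|_F\le C\eta b, \tag{15}$$
where $R=\Lambda E_k\Lambda-E_k'$. In particular, $\|E_k'\|\le\delta+C\eta b\le2\delta$. This proves (a), and Lemma 3(a–c) now applies at index $k$ to both sequences.

*Step 3: the deleted column.* If $k$ is early, then $P_k=P_k'=0$ and (b) and (c) are trivial. Suppose that $k\ge k_0$. Since $E_k'e_l=0$ and $\|X_k'e_l\|\le\|X_ke_l\|+\|\Delta_k\|_F$, Lemma 3(c) gives
$$\|P_ke_l\|\le C\sqrt Jb+\|P_ka\|,\qquad\|P_k'e_l\|\le C\sqrt Jb. \tag{16}$$

We claim that some projection $Q$, good for $l$, satisfies
$$\|P_k'Q^\perp\|\le2\gamma,\qquad\|P_kQ^\perp\|\le C\sqrt Jb+4\|P_ka\|. \tag{17}$$
If $\mu_ks_r>n$, take $Q=\Pi$. Both norms are then at most $\epsilon_k\le1/n\le\gamma$.

Otherwise take $\tilde M$ and $Q$ from Lemma 5(d). By Lemma 3(b) and Weyl's inequality, the eigenvalues of $\tilde M$ on the range of $Q^\perp$ have modulus at most $1/4+\gamma\le1/2$. So (13), with $f(x)=x$, gives the Davis–Kahan bound
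$$\|P_kQ^\perp\|_F\le2\|P_k(M_k-\tilde M)\|_F,$$
and the same bound with primes. The primed version is the first half of (17). For the second half, write
$$M_k-\tilde M=(M_k'-\tilde M)+\Delta_k+(E_k-E_k')$$
and use (15) and (16).

*Step 4: closing the induction.* By (9), (14) and Lemma 5(b),
$$\|Qa\|\le b/2+\|I_lZ_ke_l\|\le b/2+\delta\|Z_ke_l\|+\|\Pi^\perp Z_ke_l\|\le b/2+C\eta b.$$
Any projection $P$ satisfies $\|Pa\|\le\|Qa\|+\delta\|PQ^\perp\|$. With (17), this gives
$$\|P_ka\|\le b/2+C\eta b+4\delta\|P_ka\|,\qquad\|P_k'a\|\le b/2+C\eta b.$$
For small $\eta$, both norms are at most $b$. This proves (b). Finally, by (15) and (16),
$$\xi_k\le\|P_ka\|+\|P_k'a\|+\delta\big(\|P_ke_l\|+\|P_k'e_l\|\big)+2\|R\|_F\le2b+C\eta b\le3b.$$
This proves (c). ∎

## Appendix C: Proof of Lemma 5

We use symmetrization, the Sudakov–Fernique inequality and Gaussian concentration (Ledoux and Talagrand, 1991), together with three tail bounds.

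- **(T1)** (Bandeira and van Handel, 2016, Corollary 3.12.) Let $A$ be a symmetric $N\times N$ matrix whose upper triangular entries are independent, symmetrically distributed and bounded by 1. If the variances in each row sum to at most $v$, then $\mathbb P(\|A\|\ge3\sqrt v+x)\le Ne^{-x^2/C}$.
- **(T2)** (Tropp, 2012.) Let $A$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $B$, with $\|\mathbb EA\|\le m$. Then $\mathbb P(\|A\|\ge x)\le r(em/x)^{x/B}$ for $x\ge em$.
- **(T3)** (Hsu et al., 2012.) Let $y$ have independent centered entries in $[-\lambda,\lambda]$, and let $Q$ be a fixed projection of rank $m$. Then $\mathbb P(\|Qy\|^2>\lambda^2(2m+3x))\le e^{-x}$.

Given the magnitudes $|W_{ij}|$, the signs of the nonzero entries are independent and uniform. We also use
$$[tw]_\lambda=\int_0^1\lambda\operatorname{sign}(w)\,\mathbf 1\{t|w|>\lambda u\}\,du. \tag{18}$$

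Condition (2) forces $n\ge c^{-2}$. For small $c$, each of the finitely many failure probabilities below is therefore at most $n^{-11}$, and their sum is at most $n^{-10}$. In parts (a)–(c) we use the original $n\times n$ matrices.

### C.1 Parts (a) and (b)

Let $u,v$ be leading singular vectors of $L^*$. If $\|D\|<s_1/2$, then $u^\top Wv<-s_1/2$, and all columns of $W$ have norm at most $3s_1/2$. The second condition depends only on the magnitudes, and it implies
$$\sum_{ij}u_i^2v_j^2W_{ij}^2\le9\gamma^2s_1^2/4.$$
By Hoeffding's inequality, (a) fails with probability at most $\exp(-1/(18\gamma^2))$.

For (b), $\|I_l\Pi\|^2$ is the norm of a sum of outer products of rows of $U$ or of $V$. Each row is included independently with probability at most $\alpha\le\delta^2/e^2$. By (T2), the failure probability is at most $2nr\exp(-\delta^2/\gamma^2)$, and $\delta^2/\gamma^2\ge\eta^2\sqrt n/c$.

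### C.2 Part (c)

Write $\Psi_t(Z)=[tW]_\lambda+F_t(Z)$. We bound $[tW]_\lambda$, the fluctuation of $F_t$, and its mean.

*The truncated errors.* Since $t\sigma\le\lambda$, the part of $[tW]_\lambda$ outside $\Omega$ is $t\mathcal P_{\Omega^c}W$. By (T1), its norm is at most $Ct\sigma\sqrt n$.

By (18), the part on $\Omega$ is an average of the matrices $\lambda\operatorname{sign}(W)\circ\mathbf 1\{|W|>x\}$ with $x\ge\sigma$. Given the magnitudes, there are at most $n^2$ nonzero matrices of this form. By Bernstein's inequality, each row and column of $\Omega$ has at most $2\alpha n+C\log n$ elements. Now (T1) and a union bound give, for all $t$ in the stated range,
$$\|[tW]_\lambda\|\le C\big(\sqrt\alpha+\gamma+t\sigma\sqrt n\big). \tag{19}$$

*The fluctuation.* Let $\Gamma$ be the supremum of $\|F_t(Z)-\mathbb EF_t(Z)\|$ over $t>0$ and $\|Z\|_{\max}\le\zeta$. Let $G$ be an independent standard Gaussian matrix. By symmetrization,
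$$(\mathbb E\Gamma^n)^{1/n}\le C\Big(\mathbb E\sup_{t,Z}\|G\circ F_t(Z)\|^n\Big)^{1/n}.$$

Condition on $W$ and fix $t$. Each entry of $F_t(Z)$ is a 1-Lipschitz function $f$ of the corresponding entry of $Z$, with $f(0)=0$. For $|z|,|z'|\le\zeta$ and real $x,x'$,
$$|xf(z)-x'f(z')|\le|x||z-z'|+\zeta|x-x'|\le|xz-x'z'|+2\zeta|x-x'|.$$
Apply this with $x=u_iv_j$ to the Gaussian process $u^\top(G\circ F_t(Z))v$, indexed by $Z$ and unit vectors $u,v$. The Sudakov–Fernique inequality gives
$$\mathbb E_G\sup_Z\|G\circ F_t(Z)\|\le\sqrt2\,\mathbb E\sup_Z\|G\circ Z\|+\sqrt8\,\zeta\,\mathbb E\|G\|\le C\zeta\sqrt n.$$
The last step uses Schur's inequality $\|G\circ Z\|\le\|G\|\|Z\|_{\max}$. The supremum is a $\zeta$-Lipschitz function of $G$, so its $L^n$ norm is also at most $C\zeta\sqrt n$.

It remains to vary $t$. Since $\zeta\le\lambda$, each entry of $F_t(Z)$ depends on $t$ only through $[tW_{ij}]_{2\lambda}$, and this dependence is 1-Lipschitz. The curve $t\mapsto[tW]_{2\lambda}$ is monotone in each entry, so its $\ell_1$ length is at most $2\lambda n^2$. As $\zeta\ge1/n$, it has a $\zeta$-net in $\ell_1$ with at most $3n^3$ points.

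Passing to this net changes the supremum by at most $\zeta\|G\|$. Taking the maximum over the net multiplies the $L^n$ norm by at most $(3n^3)^{1/n}\le C$. Markov's inequality now gives, with probability at least $1-e^{-n}$,
$$\Gamma\le C\zeta\sqrt n=C\zeta/\lambda. \tag{20}$$

*The mean.* Fix $Z\in\mathcal Z$. By (9), $|\mathbb EF_t(Z)|\le\alpha|Z|$ entrywise. Under A3(b), this gives
$$\|\mathbb EF_t(Z)\|\le\alpha\|Z\|_F\le C_1c/J^2.$$

Under A3(a), consider an entry with values $w$ and $z$. The corresponding entry of $F_t(Z)$ equals $-z\,\mathbf 1\{|w|>\sigma,\ t|w|>\lambda\}$ unless
$$|w|>\sigma\quad\text{and}\quad\big|t|w|-\lambda\big|\le|z|.$$
In that case the two differ by at most $|z|$. The exceptional event has probability at most $\log\frac{\lambda+|z|}{\lambda-|z|}\le3|z|/\lambda$.

Since the entries are identically distributed, $\mathbb EF_t(Z)=-\alpha_tZ+B$ for a scalar $\alpha_t\in[0,\alpha]$ and a matrix $B$ with $|B_{ij}|\le3Z_{ij}^2/\lambda$. The absolute row and column sums of $B$ are at most $3\zeta/\lambda$. Hence
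$$\|\mathbb EF_t(Z)\|\le C_1\alpha+3\zeta/\lambda.$$

In either case, (2), (19) and (20) give $\|\Psi_t(Z)\|\le C\sqrt c/J^2\le\delta$.

### C.3 Part (d)

The initialization may depend on the data, so we take a net over it. The pair $p=(s_1t_{k_0-1},\,s_1\mu_{k_0})$ lies in the rectangle $[0,3]\times[1/(2C_0),3\rho]$. For $k=k_0+j$,
$$s_1\mu_k=\rho^jp_2,\qquad s_1t_k=p_1+(1+\dots+\rho^j)p_2.$$
Also $X'_{k_0}=p_1L^*/s_1$ and $Z'_{k_0}=(p_1+p_2)L^*/s_1$.

Thus $M'_{k_0+j}$ is a function of $p$, $j$ and the entries of $W$ outside row and column $l$. The recursion defines this function on the whole rectangle. The condition $\mu_ks_r\le n$ implies $j\le j_*=\lceil C\log(n\kappa)\rceil$.

A crude Lipschitz bound in $p$ suffices. We use the following facts.

- The function $\log t_k$ is $C$-Lipschitz in $p$.
- An entry of $\Psi_t(Z)$ with argument $z$ is bounded by $\lambda+|z|$. It is 1-Lipschitz in $z$ and $(\lambda+|z|)$-Lipschitz in $\log t$.
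- By (13), $\chi$ is 1-Lipschitz in the Frobenius norm. Also $\|\chi(M)\|_F\le\sqrt{2n}$.

Induction on $j$ in (6) and (7) first gives $\|X_k'\|_F,\|Z_k'\|_F\le C^{j+1}n$. A second induction, with a larger $C$, shows that $X_k'$, $Z_k'$ and $M_k'$ are $C^{j+1}n$-Lipschitz in $p$ in the Frobenius norm.

Since $\gamma\ge n^{-1/2}$, a deterministic grid of $(n\kappa)^C$ values of $p$ approximates every $M'_{k_0+j}$ with $j\le j_*$ to within $\gamma$. For each grid point, each $j\le j_*$ and each $l$, let $\tilde M$ be the resulting matrix. Let $Q$ be its projection as in the lemma, with ties broken by a fixed measurable rule. Add $\Pi$ to this list of projections.

Each such $Q$ has rank $2r$ and is independent of column $l$ of $W$. Condition on $Q$ and on the magnitudes in that column. By (18), $[tW]_\lambda e_l$ is a convex combination of zero and at most $n$ vectors that do not depend on $t$. Each of these vectors has independent centered entries in $[-\lambda,\lambda]$.

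Apply (T3) with $x=C\log(n\kappa)$ and take a union bound over all choices. With probability at least $1-n^{-11}$, every listed projection satisfies
$$\sup_{t>0}\|Q[tW]_\lambda e_l\|\le C\lambda\sqrt{r+\log(n\kappa)}\le C\gamma.$$
This constant depends only on $\rho$. Taking $K\ge2C$ proves (d). ∎

## References

- E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 2020.
- A. Agarwal, S. Negahban and M. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics*, 2012a.
- A. Agarwal, S. Negahban and M. Wainwright. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *NIPS*, 2012b.
- N. S. Aybat and G. Iyengar. An alternating direction method with increasing penalty for stable principal component pursuit. *Computational Optimization and Applications*, 2015.
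- A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.
- E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *Journal of the ACM*, 2011.
- V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 2011.
- Y. Chen. Incoherence-optimal matrix completion. *IEEE Transactions on Information Theory*, 2015.
- Y. Chen, J. Fan, C. Ma and Y. Yan. Bridging convex and nonconvex optimization in robust PCA: Noise, outliers, and missing data. *Annals of Statistics*, 2021.
- L. Ding and Y. Chen. Leave-one-out approach for matrix completion: Primal and dual analysis. *IEEE Transactions on Information Theory*, 2020.
- L. Ding, H. Lu and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.
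- T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer and S. Tiegel. Consistent estimation for PCA and sparse regression with oblivious outliers. *NeurIPS*, 2021.
- B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM Journal on Numerical Analysis*, 2012.
- D. Hsu, S. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Transactions on Information Theory*, 2011.
- D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 2012.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- Z. Lin, M. Chen and Y. Ma. The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055, 2010.
- C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 2020.
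- P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar and P. Jain. Non-convex robust PCA. *NIPS*, 2014.
- H. Sedghi, A. Anandkumar and E. Jonckheere. Multi-step stochastic ADMM in high dimensions: Applications to sparse optimization and noisy matrix decomposition. arXiv preprint, 2014.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- X. Yi, D. Park, Y. Chen and C. Caramanis. Fast algorithms for robust PCA via gradient descent. *NIPS*, 2016.
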